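# Reachable sets of positive coupled differential-difference equations: sharp generic laws in the size and the rate of the delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smallest componentwise ultimate bound of a stable positive coupled differential-difference equation with bounded disturbances does not depend on the delays. The reachable set does. We ask how long and how fast the delays must be for the reachable set to fill the smallest invariant set, which is in general not a box. Let the differential and difference parts have dimensions $n\ge3$ and $m\ge2$, and let the differential part have a nonzero disturbance bound. For all coefficient matrices outside a proper algebraic set, we determine the Hausdorff distance between the two sets up to constant factors. For delays bounded by $H$, with no restriction on their rate, it has order $(\log H/H)^{2/\kappa}$, where $\kappa=\min\{n-2,m-1\}$. For bounded delays of arbitrary size with rate at most $\nu$, it has order $(\log\nu/\nu)^{2/3}$, whatever the dimensions. The genericity conditions are explicit, and we verify them for a benchmark system.

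## 1 Introduction

Coupled differential-difference equations (CDDEs) model lossless propagation and include neutral systems. Positive CDDEs are remarkably insensitive to delays. Shen and Zheng [2] showed that their stability under bounded time-varying delays is decided by the delay-free system. Unbounded delays were treated in [3], and an input-output account is given in [4].

Under persistent disturbances, one asks where the state can be. One line of work encloses the reachable set in ellipsoids that depend on the delay bound [5, 6], or approximates it numerically on a finite horizon [7]. Another uses positivity. In this way Nam and Luu [1] found the smallest componentwise ultimate bound of a positive CDDE, which involves no information about the delays. They describe the corresponding box as the smallest invariant set, and their argument proves minimality among boxes. Among all compact sets, the smallest invariant set $Z$ solves a Minkowski fixed-point equation, as in the discrete-time theory [8, 9, 10]. It too is independent of the delays.

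Invariance, however, allows any history with values in the set, whereas a trajectory has to produce its own history. The reachable set can therefore be smaller than $Z$, although the two have the same bounding box. How long, and how fast, must the delays be to close this gap? To our knowledge, the question has not been considered. Let $g(H,\nu)$ be the Hausdorff distance between the two sets when the delays have size at most $H$ and rate at most $\nu$. For generic stable positive CDDEs with $n\ge3$, $m\ge2$ and a nonzero disturbance bound in the differential equation, we prove that, as $H,\nu\to\infty$,
$$
g(H,\infty)\asymp\Big(\frac{\log H}{H}\Big)^{2/\min\{n-2,\,m-1\}},\qquad g(\infty,\nu)\asymp\Big(\frac{\log\nu}{\nu}\Big)^{2/3}.
$$
Each lower bound holds for a single linear output. Thus the worst-case value of an output with coefficients of both signs can approach its delay-independent limit only polynomially, although the system is exponentially stable.

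The argument has three steps: (i) identification of $Z$; (ii) construction of delays that use the past of the trajectory as a store of nearly extreme states; and (iii) a proof that this store cannot be made denser. In step (iii), the visits within $\varepsilon^2$ of a curved part of the boundary are shown to come in short bursts, separated by times of order $\log(1/\varepsilon)$. This accounts for both logarithms. We borrow two approximation results, both reproved in the form needed: polytopal approximation of convex bodies [11, 12], and second-order approximation of set-valued integrals by step functions [13]. The volume count in step (iii) follows the usual pattern of quantization lower bounds [14].

Section 2 sets up the problem. Section 3 carries out the three steps, Section 4 treats the example of [1], and Section 5 concludes.

## 2 Problem statement and preliminaries

*Notations:* The relations $\preceq,\prec$ are entrywise, $[0,a]=\{x:0\preceq x\preceq a\}$, and $e_i$ is the $i$th unit vector. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|x|_p=\max_i|x_i|/p_i$ for $p\succ0$. The spectral abscissa of $A$ is $s(A)$. The support function of a set $S$ is $\sigma_S(c)=\sup_{x\in S}c^Tx$. Sums of sets are Minkowski sums, and the integral of a set-valued map is the set of integrals of its measurable selections. We put $c\wedge c'=cc'^T-c'c^T$, so that $|c\wedge c'|=\sqrt2\,|c|\operatorname{dist}(c',\mathbb Rc)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the system matrices and the disturbance bounds, unless stated otherwise.

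We study the system
$$
\begin{aligned}
\dot x(t)&=Ax(t)+By(\tau_1(t))+\omega(t),\\
y(t)&=Cx(t)+Dy(\tau_2(t))+d(t),
\end{aligned}\qquad \tau_i(t)=t-h_i(t),\tag{1}
$$
where $x\in\mathbb R^n$ and $y\in\mathbb R^m$. The disturbances are Borel functions with values in $W=[0,\overline\omega]$ and $V=[0,\overline d]$. Initial functions are bounded and Borel. Solutions are locally bounded and Borel, with $x$ locally absolutely continuous.

Throughout, $A$ is Metzler, $B,C,D$ are nonnegative, $D$ is Schur, and $A+B(I-D)^{-1}C$ is Hurwitz. By [1, Lemma 3 and Remark 2], $A$ is then Hurwitz, and there are $p,q\succ0$ and $\lambda\in(0,1)$ with
$$
(-A)^{-1}Bq\preceq\lambda p,\qquad Cp+Dq\preceq\lambda q.\tag{2}
$$
Fix $\alpha>0$ with $|e^{At}|\lesssim e^{-\alpha t}$ for $t\geq0$. Put $M=BC$, $E=\operatorname{range}C^T$ and $r=\dim E$.

The delays are *of class $(H,\nu)$* if they are $\nu$-Lipschitz functions with values in $[0,H]$. Here $H=\infty$ means that they are bounded but no bound is prescribed, and $\nu=\infty$ means that they are merely continuous.

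**Definition 1.** The *reachable set* $\mathcal R(H,\nu)$ is the closure of the set of values $(x(t),y(t))$ obtained from zero initial data, over all disturbances and all delays of class $(H,\nu)$. For finite $H$, a set $S\subset\mathbb R^{n+m}$ with projections $S_x,S_y$ is *invariant* if, for all such disturbances and delays, the conditions $x(t_0)\in S_x$ and $y([t_0-H,t_0))\subset S_y$ imply $(x(t),y(t))\in S$ for all $t\ge t_0$.

**Lemma 1.** (i) Given delays and disturbances, every initial value problem has a unique solution. There is also a unique bounded solution on $\mathbb R$, called the *complete trajectory*.

(ii) There is a unique pair of nonempty compact convex sets such that
$$
X=\int_0^\infty e^{As}(BY+W)\,ds,\qquad Y=CX+DY+V.\tag{3}
$$
Complete trajectories, and solutions with initial data in $X$ and $Y$, stay in $X\times Y$.

(iii) $\mathcal R(H,\nu)$ is the closure of the set of values of complete trajectories with delays of class $(H,\nu)$.

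*Proof.* A bounded solution on $\mathbb R$ satisfies
$$
x(t)=\int_0^\infty e^{As}\big[By(\tau_1(t-s))+\omega(t-s)\big]ds.\tag{4}
$$
Substitution in (1) gives a fixed-point equation for $y$. Since $e^{As}\succeq0$ and $(C(-A)^{-1}B+D)q\preceq\lambda q$, its right-hand side is a contraction for $\sup_t|y(t)|_q$. Initial value problems are handled in the same way. The same estimate shows that
$$
\mathcal F(S)=C\int_0^\infty e^{As}(BS+W)\,ds+DS+V
$$
contracts the Hausdorff metric of $|\cdot|_q$ on nonempty compact convex sets. Its fixed point is $Y$. Because $X=e^{At}X+\int_0^te^{As}(BY+W)\,ds$, the fixed-point maps preserve $Y$-valued functions. This proves (i) and (ii).

A solution from zero initial data, extended by zero to the past, is a complete trajectory. Conversely, for given bounded delays, the fixed-point map also contracts $\sup_{t\le0}e^{\beta t}|y(t)|_q$ when $\beta>0$ is small. Setting the disturbances to zero before time $-T$ therefore changes $(x(0),y(0))$ by an amount tending to zero as $T\to\infty$. This proves (iii). ∎

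Define
$$
Z=\{(x,\,Cx+Dy+v):x\in X,\ y\in Y,\ v\in V\},\qquad g(H,\nu)=\max_{z\in Z}\operatorname{dist}(z,\mathcal R(H,\nu)).
$$
Our objective is to find the orders of $g(H,\infty)$ and $g(\infty,\nu)$.

A *relaxed trajectory* is a bounded solution on $\mathbb R$ of $\dot\xi=A\xi+Bu+\omega$, with measurable inputs $u(t)\in Y$ and $\omega(t)\in W$. By (3), the values of relaxed trajectories are exactly the points of $X$. The $x$-component of a complete trajectory is a relaxed trajectory. The *defect* of $x\in X$ in the direction $c$ is
$$
\Delta(c,x)=\sigma_X(c)-c^Tx\ge0 .
$$

**Lemma 2.** Every relaxed trajectory satisfies
$$
\Delta(e^{A^Ts}c,\xi(t-s))\le\Delta(c,\xi(t)),\qquad s\ge0.\tag{5}
$$
Every complete trajectory satisfies
$$
\Delta(c,x(t))\ge\int_0^\infty\Delta\big(M^Te^{A^Ts}c,\ x(\tau_1(t-s))\big)\,ds.\tag{6}
$$

*Proof.* For (5), subtract the variation of constants formula from
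$$
\sigma_X(c)=\sigma_X(e^{A^Ts}c)+\int_0^s\sigma_{BY+W}(e^{A^Tu}c)\,du .
$$
Next, (3) gives
$$
\sigma_X(c)=\int_0^\infty\Big[\sigma_X(M^Te^{A^Ts}c)+\sigma_W(e^{A^Ts}c)+\sigma_{DY+V}(B^Te^{A^Ts}c)\Big]ds.\tag{7}
$$
Insert the second equation of (1) into (4), multiply by $c^T$, and subtract from (7). The three resulting terms are nonnegative, and the first is the right-hand side of (6). ∎

The next lemma is a local form of the results of [11, 12].

**Lemma 3.** Let $Q\subset\mathbb R^n$ lie in a $j$-dimensional affine subspace and have diameter at most $\ell$, where $\ell>0$. For every $\varepsilon>0$ there are $O((1+\sqrt\ell/\varepsilon)^j)$ points of $X$ such that each $c\in Q$ has defect at most $\varepsilon^2$ at one of them.

*Proof.* Let $x(c)$ maximize $c^Tx$ on $X$, and let $\Pi$ be the orthogonal projection onto the direction of the affine subspace. Put $\psi(c)=c/\ell+\Pi x(c)$. For $c,c'\in Q$,
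$$
\Delta(c,x(c'))\le(c-c')^T(x(c)-x(c'))\le\tfrac\ell4|\psi(c)-\psi(c')|^2 .
$$
The set $\psi(Q)$ lies in a $j$-dimensional affine subspace and has diameter $O(1)$. Take the points $x(c')$ belonging to a maximal $\varepsilon/\sqrt\ell$-separated subset of it. ∎

The following estimate is of the type proved in [13].

**Lemma 4.** Let $N,L$ be positive integers. Every $x\in X$ is within $O(N^{-2}+e^{-\alpha L})$ of a point $\int_0^Le^{As}(Bu(s)+\omega(s))\,ds$, where $\omega(s)\in W$, $u(s)\in Y$, and $u$ is constant on each cell $[(j-1)/N,j/N)$.

*Proof.* These points form a compact convex set. Let $|c|=1$ and $\pi(s)=B^Te^{A^Ts}c$. The support function of the set at $c$ is
$$
\sum_{\text{cells }I}\sigma_Y\Big(\int_I\pi\Big)+\int_0^L\sigma_W(e^{A^Ts}c)\,ds .
$$
On $[k,k+1]$, the function $\varphi=\sigma_Y\circ\pi$ is a supremum of functions whose first two derivatives are $O(e^{-\alpha k})$. So it is Lipschitz and semiconvex with constants of this order, and $\varphi''$ is a measure of total variation $O(e^{-\alpha k})$ on $(k,k+1)$. The midpoint rules for $\varphi$ and $\pi$ therefore have total error $O(N^{-2}e^{-\alpha k})$ on this interval. Summing over $k$ shows that $\sigma_X(c)$ exceeds the displayed expression by $O(N^{-2}+e^{-\alpha L})$. ∎

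## 3 Main results

### 3.1 The smallest invariant set

Let $(\eta,\varsigma)$ be the equilibrium of (1) for $\omega\equiv\overline\omega$, $d\equiv\overline d$. This is the ultimate bound of [1].

**Theorem 1.** Let $0<H<\infty$ and $0\le\nu\le\infty$. Then $Z$ is the smallest nonempty compact invariant set, and it contains $\mathcal R(H,\nu)$. Both sets have the bounding box $[0,\eta]\times[0,\varsigma]$. If $a_{ij}>0$ for some $i\ne j$ and $\eta_j>0$, then the vertex $\eta_je_j$ of $[0,\eta]$ does not belong to $X$.

*Proof.* The projections of $Z$ are $X$ and $Y$. By Lemma 1 and (1), $Z$ is invariant and contains $\mathcal R(H,\nu)$.

Let $S$ be nonempty, compact and invariant, and take $h_1=h_2\equiv H$. Invariance at the times $t_0$ and $t_0+H$ gives
$$
S\supset\{(x,Cx+Dy+v):x\in S_x,\,y\in S_y,\,v\in V\},\qquad S_x\supset e^{AH}S_x+\int_0^He^{As}(BS_y+W)\,ds .
$$
Iterating the second inclusion shows that $S_x\supset\int_0^\infty e^{As}(BS_y+W)\,ds$. Hence $\mathcal F$ maps compact convex subsets of $S_y$ into $S_y$. Iterating $\mathcal F$ from a point gives $Y\subset S_y$. It follows that $X\subset S_x$ and $Z\subset S$.

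The map $\mathcal F$ preserves inclusion in $[0,\varsigma]$, so $Y\subset[0,\varsigma]$ and $X\subset[0,\eta]$. The constants $0$ and $(\eta,\varsigma)$ are complete trajectories, which gives the bounding boxes. Finally, if $a_{ij}>0$ and $s>0$, then $(e^{As})_{jl}>0$ implies $(e^{As})_{il}>0$. By (3), every $x\in X$ with $x_j>0$ has $x_i>0$. ∎

**Remark 1.** Thus the minimality in [1, Theorem 3(iii)] has to be understood among boxes. Even the invariant product $X\times Y$ is usually smaller than the box.

### 3.2 Delays that nearly fill the invariant set

**Theorem 2.** For large $H$, the following estimates hold.

(i) If $r\ge2$, then $g(H,\infty)\lesssim(\log H/H)^{2/(r-1)}$.

(ii) If $n\ge3$ and $A$ has distinct eigenvalues, then $g(H,\infty)\lesssim(\log H/H)^{2/(n-2)}$.

(iii) If $r\le1$, or if $n=2$ and $A$ has distinct eigenvalues, then $g(H,\infty)\lesssim e^{-\gamma H}$ for some $\gamma>0$.

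*Proof.* Let $\kappa=r-1$, $n-2$ or $0$ in the three cases, and let $\varepsilon$ be small. It suffices to prove $g(2P,\infty)\lesssim\varepsilon^2$ for some $P\lesssim\varepsilon^{-\kappa}\log(1/\varepsilon)$.

*Step 1: a small family of arcs.* We find $O(\varepsilon^{-\kappa})$ arcs of relaxed trajectories, each of duration $O(\log(1/\varepsilon))$, such that every unit vector $c\in E$ has defect $O(\varepsilon^2)$ at some point of some arc. Single points count as arcs.

In case (i), apply Lemma 3 to the facets of a cube in $E$ centred at the origin. If $r\le1$, two points suffice.

In case (ii), we cover only a cross-section of the flow $e^{A^Ts}$. Suppose that $c'=e^{-A^Ts}c$, with $0\le s\le s_1$, has defect $O(\varepsilon^2)$ at a point $\xi(0)$. By (5), $c$ has defect $O(\varepsilon^2)$ on the arc $\xi([-s_1,0])$.

If $A$ has an eigenvector $w$ with a nonreal eigenvalue $\mu$, then $c'^T\operatorname{Re}w=0$ for some $s\le s_1=\pi/|\operatorname{Im}\mu|$. Apply Lemma 3 to the facets of a cube in this hyperplane. They have dimension $n-2$.

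Otherwise, use coordinates in an eigenbasis of $A^T$, with real eigenvalues $\mu_l$. Let $c_a,c_b$ be the largest and second largest coordinates of $c$ in modulus, and put $\theta=|c_b/c_a|$. If $\theta\le\varepsilon^2$, then $c$ is within $O(\varepsilon^2)$ of one of the $2n$ unit eigenvectors, and one maximizer for each of these suffices. If $\theta>\varepsilon^2$, then for some $s\le s_1=\log2/\min_{i\ne l}|\mu_i-\mu_l|$ the ratio $|c'_b/c'_a|$ equals a number $2^{-k}\in[\theta/2,2\theta]$ with $k$ an integer. So $c'$ is a bounded positive multiple of a point of one of the cubes
$$
\{c_a=\pm1,\ \ c_b=\pm2^{-k},\ \ |c_l|\le K2^{-k}\ \text{ for }l\ne a,b\},\qquad -1\le k\lesssim\log(1/\varepsilon),
$$
where $K$ is a constant. By Lemma 3, these cubes require $O\big(\sum_k(1+2^{-k/2}/\varepsilon)^{n-2}\big)=O(\varepsilon^{-(n-2)})$ points in total.

If $n=2$, the eigenvalues are real, and the directions in each quadrant of the eigenbasis form one orbit. Four orbit segments of duration $O(\log(1/\varepsilon))$ are $\varepsilon^2$-dense among all directions. By (5), a relaxed trajectory that ends at a maximizer for the initial direction of a segment contains a maximizer for every direction of that segment.

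*Step 2: storing the arcs in every block.* Since $Y=\sum_{j\ge0}D^j(CX+V)$, any target $z\in Z$ can be written as
$$
z=\Big(x_0,\ \sum_{j\ge0}D^j(Cx_j+v_j)\Big),\qquad x_j\in X,\ v_j\in V .
$$
Let $L=(2/\alpha)\log(1/\varepsilon)$. Two relaxed trajectories whose inputs have agreed for time $L$ differ by $O(\varepsilon^2)$. We can therefore reproduce any arc within $O(\varepsilon^2)$ by applying its inputs, starting $L$ time units early.

Concatenating inputs gives a number $P\lesssim\varepsilon^{-\kappa}\log(1/\varepsilon)$ and a relaxed trajectory $\xi$, with inputs $u,\omega$, which has the following properties. On every block $I_k=(-(k+1)P,-kP]$, $k\ge0$, it reproduces all the arcs within $O(\varepsilon^2)$. Moreover, $\xi(-kP)=x_k+O(\varepsilon^2)$.

*Step 3: reading the stored values.* Put
$$
Y_k=\sum_{j\ge0}D^j\big(C\xi(I_{k+1+j})+V\big).
$$
By Step 1, $\sigma_Y-\sigma_{Y_k}=O(\varepsilon^2)$ on the unit sphere. Hence every point of $Y$ is within $O(\varepsilon^2)$ of a finite convex combination of points of $Y_k$.

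Divide $I_k$ into intervals of length at most $\varepsilon^2$. On each of them, approximate the mean of $u$ by such a combination, and subdivide the interval according to the weights. This gives a step function $\tilde u$, with finitely many values in $Y_k$ on $I_k$, such that
$$
\sup_{t\le0}\Big|\int_0^\infty e^{As}B(u-\tilde u)(t-s)\,ds\Big|\lesssim\varepsilon^2.\tag{8}
$$

Each value of $\tilde u$ on $I_k$ has the form $\sum_jD^j(C\xi(t_j)+v'_j)$ with $t_j\in I_{k+1+j}$. Call $(t_j,v'_j)_{j\ge0}$ a *chain*, and add the chain $(-jP,v_j)_{j\ge0}$ for the target. Each block meets only finitely many chains. As $\xi$ is continuous, we may move the times of the non-target chains slightly so that all chain times are distinct and (8) still holds.

Along each chain, prescribe $\tau_2(t_j)=t_{j+1}$ and $d(t_j)=v'_j$. Interpolate $h_2$ and $d$ linearly. On each step of $\tilde u$, let $\tau_1$ equal the first time $t_0$ of its chain. Make $h_1$ continuous by linear interpolation on a set of measure at most $\varepsilon^2$ in every unit interval. Extend the delays and $d$ by constants to $t>0$. Both delays take values in $(0,2P)$.

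Let $(x,y)$ be the resulting complete trajectory, and put $e=\sup_{t\le0}|x(t)-\xi(t)|_p$. For every chain,
$$
y(t_0)=\sum_jD^j(Cx(t_j)+v'_j).
$$
Since $(I-D)^{-1}Cp\preceq q$, this differs from the intended value by at most $e$ in $|\cdot|_q$. Now (4), (8) and (2) give $e\le\lambda e+O(\varepsilon^2)$. Thus $e\lesssim\varepsilon^2$, and the target chain gives $(x(0),y(0))=z+O(\varepsilon^2)$. Lemma 1(iii) completes the proof. ∎

When the rate is restricted, a single shared store requires jumps of $\tau_1$ that are too long. We use a tree of stored values instead.

**Theorem 3.** Every system satisfying the standing assumptions has $g(\infty,\nu)\lesssim(\log\nu/\nu)^{2/3}$ for large $\nu$.

*Proof.* Let $N\ge2$ be an integer, $L=\lceil(2/\alpha)\log N\rceil$ and $b=NL+1$. For $i\ge0$, *slot* $i$ is the interval $[-(i+1)L,-iL]$, and its *children* are the slots $bi+1,\dots,bi+b$. This is a tree with root $0$.

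*Step 1: targets.* We assign a target $(x_i,y_i)\in Z$ to each slot, starting with any given $(x_0,y_0)\in Z$. Write
$$
y_i=Cx_i+Dy_{bi+1}+v_i,\qquad y_{bi+1}\in Y,\ v_i\in V .
$$
Apply Lemma 4 to $x_i$, with $s=-iL-t$. It gives the disturbance $\omega$ on slot $i$, and a value $y_{bi+1+j}\in Y$ for the $j$th cell from the right, $1\le j\le NL$. Complete each new $y_l$ to a point $(x_l,y_l)\in Z$, and continue.

*Step 2: delays.* Put $d(-iL)=v_i$ and interpolate linearly. Let $\tau_2(t)=bt-L$, so that $\tau_2(-iL)=-(bi+1)L$. On the $j$th cell of slot $i$, put $\tau_1=-(bi+1+j)L$, except on its leftmost subinterval of length $N^{-3}$. There we interpolate linearly to the value on the adjacent cell. Adjacent values differ by at most $2L$. Both delays are therefore positive and $2LN^3$-Lipschitz.

Keep these definitions on the slots of generations $0,\dots,k_0$, and extend the delays by constants elsewhere. They are now of class $(\infty,2LN^3)$.

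*Step 3: errors.* For the resulting complete trajectory, let $\delta_k$ be the largest value of $|y(-iL)-y_i|_q$ in generation $k$. Consider (4) at $t=-iL$, for a slot of generation $k\le k_0$. The interpolation intervals, the part $s>L$ of the integral, and Lemma 4 each contribute an error $O(N^{-2})$. By (2),
$$
|x(-iL)-x_i|_p\le\delta_{k+1}+O(N^{-2}),\qquad \delta_k\le\lambda\delta_{k+1}+O(N^{-2}).
$$
Since $\delta_{k_0+1}=O(1)$, a large $k_0$ gives $(x(0),y(0))=(x_0,y_0)+O(N^{-2})$. Finally, choose $N\asymp(\nu/\log\nu)^{1/3}$ with $2LN^3\le\nu$. ∎

### 3.3 Sharpness for generic systems

In this subsection, $n\ge3$, $m\ge2$, and $i$ is a fixed index with $\overline\omega_i>0$. We take $C$ of full rank, so that $r=\min\{n,m\}$, and put
$$
\kappa=\min\{n-2,\,m-1\}.
$$
Let $(B_0,C_0)=(B,C)$ if $m\le n$, and $(B_0,C_0)=(BC,I)$ if $m>n$. Then $M=B_0C_0$ and $E=\operatorname{range}C_0^T$. Define the $r\times r$ matrices
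$$
G(s)=C_0e^{As}B_0,\quad G_0=G(0),\quad G_1=G'(0),\quad \Gamma_j=G_0^{\,j-1}G_1G_0^{\,r-j}\quad(1\le j\le r).
$$
We use four conditions.

- **(G1)** $C$ has full rank, and $A$ is irreducible with distinct eigenvalues.
- **(G2)** $G_0$ is invertible. The $r$ vectors $\Gamma_jC_0e_i$ are linearly independent, and so are the $r$ vectors $\Gamma_j^Tf$ for some $f\in\mathbb R^r$.
- **(G3)** No nonzero skew-symmetric $S$ satisfies $B_0^Te^{A^Ts}Se^{As}B_0=0$ for all $s$.
- **(G4)** For some $c\in\mathbb R^n$, the vectors $M^Tc$, $M^TA^Tc$, $A^TM^Tc$ are linearly independent. If $r<n$, then also $A^TE\not\subset E$.

**Lemma 5.** Conditions (G1)–(G4) hold for all $(A,B,C)$ outside a proper real algebraic set.

*Proof.* Condition (G1) follows from the nonvanishing of a minor of $C$, the discriminant of $A$, and the off-diagonal entries of $A$. Each of the other conditions says that one of finitely many polynomials in $(A,B,C)$ is nonzero. For (G3), this follows from the Cayley–Hamilton theorem for the operator $S\mapsto A^TS+SA$. It therefore suffices to give one real example for each, without sign or stability constraints.

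For (G2), take $G_0=\operatorname{diag}(1,\dots,r)$ and all entries of $G_1$ equal to one. Let $C_0e_i$ and $f$ be coordinate vectors. Both determinants are then nonzero multiples of a Vandermonde determinant. These data are realized by $B_0=C_0^+G_0$ and $A=C_0^+G_1G_0^{-1}C_0$, where $C_0^+$ is a right inverse of $C_0$.

For (G3), take $A=\operatorname{diag}(2,4,\dots,2^n)$, and let the rows $b_k^T$ of $B_0$ be pairwise independent. The expression in (G3) equals $\sum_{k<l}S_{kl}e^{(2^k+2^l)s}\,b_k\wedge b_l$, and the exponents are distinct.

For (G4), take $C_0=[I_r\ \ 0]$, $M=\operatorname{diag}(1,\dots,r,0,\dots,0)$, $c=e_1$ and $A^Te_1=e_2+e_n$. ∎

The next lemma says that part of the boundary of $X$ is curved. One point cannot be nearly extreme in two directions that make a substantial angle.

**Lemma 6.** Assume (G1)–(G3). There is a nonempty bounded open subset $U_0$ of $E$ such that, for every $R>0$,
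$$
\Delta(c,x)+\Delta(c',x)\gtrsim|c\wedge c'|^2\qquad(c\in U_0,\ c'\in\mathbb R^n,\ |c'|\le R,\ x\in X).
$$
The constant may depend on $R$.

*Proof.* The left-hand side is at least
$$
J(c,c')=\sigma_X(c)+\sigma_X(c')-\sigma_X(c+c').
$$
Put $J_0(f,f')=J(C_0^Tf,C_0^Tf')$ and $\chi(a,b)=a^++b^+-(a+b)^+$. Thus $\chi(a,b)=\min\{|a|,|b|\}$ if $ab<0$, and $\chi(a,b)=0$ otherwise. Every term of (7) is subadditive in $c$, and $\sigma_W(c)=\sum_l\overline\omega_lc_l^+$. Hence
$$
J(c,c')\ge\int_0^\infty J_0(B_0^Te^{A^Ts}c,\,B_0^Te^{A^Ts}c')\,ds,\tag{9}
$$
$$
J(c,c')\ge\overline\omega_i\int_0^\infty\chi(c^Te^{At}e_i,\,c'^Te^{At}e_i)\,dt.\tag{10}
$$

*Step 1: a ball of generators.* Applying (9) $r$ times and then (10) gives
$$
J_0(f,f')\ge\overline\omega_i\int_{(0,\infty)^{r+1}}\chi(f^Tz,f'^Tz)\,ds\,dt,\qquad z=G(s_1)\cdots G(s_r)C_0e^{At}e_i .
$$
At the origin, $\partial z/\partial s_j=\Gamma_jC_0e_i$. By (G2), the map $(s,t)\mapsto z$ is a submersion at nearby points of the open orthant. The image of Lebesgue measure therefore dominates a positive multiple of Lebesgue measure on some ball in $\mathbb R^r$. Writing $z_0$ for its centre and $2\rho$ for its radius,
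$$
J_0(f,f')\gtrsim\int_{|z-z_0|<2\rho}\chi(f^Tz,f'^Tz)\,dz.
$$

*Step 2: curvature in $\mathbb R^r$.* Suppose that $|f^Tz_0|<\rho|f|$. Then some $z_1\perp f$ has $|z_1-z_0|<\rho$. Write $z=z_1+w$ with $|w|<\rho$, and put $\beta=f'^Tz_1$. Choose one of the half-balls $\pm f^Tw\ge0$ on which $\beta f^Tw\le0$. There,
$$
\chi(f^Tw,f'^Tw+\beta)\ge\chi(f^Tw,f'^Tw).
$$
The right-hand side is even in $w$, and $\int_{|w|<\rho}(f^Tw)^+dw$ is a constant multiple of $|f|$. For $f,f'$ in a bounded set, it follows that
$$
J_0(f,f')\gtrsim|f|+|f'|-|f+f'|\gtrsim|f\wedge f'|^2.\tag{11}
$$

*Step 3: curvature in $\mathbb R^n$.* The map $B_0^T:E\to\mathbb R^r$ is onto because $G_0$ is invertible. As $r\ge2$, some vector of $E$ is mapped to a nonzero vector orthogonal to $z_0$. For $c$ in a small neighbourhood $U_0$ of that vector, and $s$ in a small interval $[0,s_1]$, the vector $f=B_0^Te^{A^Ts}c$ satisfies the hypothesis of Step 2. By (9) and (11),
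$$
J(c,c')\gtrsim\int_0^{s_1}\big|B_0^Te^{A^Ts}(c\wedge c')e^{As}B_0\big|^2ds .
$$
By (G3) and analyticity, the integral is a positive definite quadratic form in the skew-symmetric matrix $c\wedge c'$. ∎

**Theorem 4.** Let $n\ge3$, $m\ge2$ and $\overline\omega_i>0$, and assume (G1)–(G4). There are $c_*,c_\sharp\in\mathbb R^n$ such that, for large $H$ and $\nu$,
$$
\sigma_X(c_*)-\max_{(x,y)\in\mathcal R(H,\infty)}c_*^Tx\asymp g(H,\infty)\asymp\Big(\frac{\log H}{H}\Big)^{2/\kappa},
$$
$$
\sigma_X(c_\sharp)-\max_{(x,y)\in\mathcal R(\infty,\nu)}c_\sharp^Tx\asymp g(\infty,\nu)\asymp\Big(\frac{\log\nu}{\nu}\Big)^{2/3}.
$$

*Proof.* Each left-hand side is at most a constant times the corresponding $g$. The upper bounds for $g$ are Theorems 2 and 3. By Lemma 1 and translation in time, it remains to bound $\Delta(c_*,x(0))$ and $\Delta(c_\sharp,x(0))$ from below, uniformly over the relevant complete trajectories.

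*Step 1: a base direction.* Put $\alpha_0=-s(A)$ and $\Phi_s=e^{(A^T+\alpha_0I)s}$. By the Perron–Frobenius theorem, $\Phi_s$ converges as $s\to\infty$ to a rank-one matrix $\Phi_\infty$ with positive entries. Each of the following holds for $c_0$ in an open dense subset of $E$.

- (a) $c_0\wedge\Phi_\infty c_0\ne0$.
- (b) $A^Tc_0\notin E$, if $r<n$.
- (c) $c_0=C_0^T(G_0^T)^rf_*$, where the vectors $\Gamma_j^Tf_*$ are independent.
- (d) $c_0=M^Tc_\sharp$, where $c_0$, $M^TA^Tc_\sharp$, $A^Tc_0$ are independent.

For (a), note that $\dim E\ge2$ and that $E$ contains a nonzero nonnegative vector. The other three follow from (G2), (G4) and the surjectivity of $M^T:\mathbb R^n\to E$. Fix $c_0\in U_0$ with all four properties. Put
$$
c_*=C_0^Tf_*,\qquad \pi(u)=M^Te^{A^Tu}c_\sharp .
$$

Choose $s_0,u_0>0$ and a closed ball $U\subset U_0\setminus\{0\}$ of $E$ centred at $c_0$, all sufficiently small. First-order Taylor expansion, with (b) and (d) respectively, gives for $0\le s\le s_0$
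$$
\operatorname{dist}(\Phi_sc',E)\gtrsim s\qquad(c'\in U,\ \text{if }r<n),\tag{12}
$$
$$
|\pi(u)\wedge\Phi_s\pi(u')|\gtrsim|u-u'|\qquad(u,u'\in[0,u_0]).\tag{13}
$$

If $\Phi_sc_0$ were parallel to $c_0$ for some $s>0$, then so would be every $\Phi_{ks}c_0$, contradicting (a). Hence $\inf_{s\ge s_0}|c_0\wedge\Phi_sc_0|>0$. The matrices $\Phi_s$, $s\geq0$, are uniformly bounded. So we can shrink $U$, keeping $s_0$ fixed, to obtain
$$
|c\wedge\Phi_sc'|\gtrsim1\qquad(c,c'\in U,\ s\ge s_0).\tag{14}
$$
Finally, shrink $u_0$ so that $\pi([0,u_0])\subset U$.

*Step 2: nearly extreme states come in separated bursts.* Fix a complete trajectory. By Lemma 6, (5) and the homogeneity of $\Delta$,
$$
\Delta(c,x(t-s))+e^{\alpha_0s}\Delta(c',x(t))\gtrsim|c\wedge\Phi_sc'|^2\qquad(c,c'\in U,\ s\ge0).
$$
Let $\varepsilon$ be small, and put $\Lambda=\alpha_0^{-1}\log(1/\varepsilon)$. Say that the time $t$ *serves* $c\in U$ if $\Delta(c,x(t))\le\varepsilon^2$. If $t$ serves $c'$, then the following hold.

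- **(A)** For $s_0\le s\le\Lambda$ and every $c\in U$, we have $\Delta(c,x(t-s))\gtrsim1$. In particular, $t-s$ serves nothing.
- **(B)** If $0\le s\le s_0$ and $t-s$ serves $c$, then $|c\wedge\Phi_sc'|\lesssim\varepsilon$.

Statement (B) is immediate. Statement (A) follows from (14) and $e^{\alpha_0s}\varepsilon^2\le\varepsilon$.

*Step 3: the lower bound in $H$.* We first show that the directions served during a closed time interval of length $\Lambda$ form a set of $r$-dimensional volume $O(\varepsilon^\kappa)$. If the interval contains a serving time, let $t$ be the last one, and let it serve $c'$. By (A), all the others lie in $[t-s_0,t]$, so (B) applies.

If $r=n$, every served direction is within $O(\varepsilon)$ of a bounded part of the two-dimensional surface $\{a\Phi_sc':a\in\mathbb R,\ 0\le s\le s_0\}$. The volume is thus $O(\varepsilon^{n-2})$. If $r<n$, then (B) and (12) force $s\lesssim\varepsilon$. Every served direction is then within $O(\varepsilon)$ of the line $\mathbb Rc'$, and the volume is $O(\varepsilon^{r-1})$. In both cases the exponent is $\kappa$.

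Now let the delays be bounded by $H$, and put
$$
F_k(f)=\min_{-k(H+1)\le t\le0}\Delta(C_0^Tf,x(t)).
$$
By (6), $F_k(f)\ge\int_0^1F_{k+1}(G(s)^Tf)\,ds$. Therefore
$$
\Delta(c_*,x(0))\ge\int_{[0,1]^r}F_r\big(G(s_r)^T\cdots G(s_1)^Tf_*\big)\,ds .
$$
By (c), the map $s\mapsto C_0^TG(s_r)^T\cdots G(s_1)^Tf_*$ is a local diffeomorphism into $E$ at the origin, with value $c_0$. It maps a small positive cube onto a fixed open set $U'\subset U$. Changing variables,
$$
\Delta(c_*,x(0))\gtrsim\int_{U'}\ \min_{-r(H+1)\le t\le0}\Delta(c,x(t))\,dc.\tag{15}
$$

The directions served during $[-r(H+1),0]$ have volume $O(\varepsilon^\kappa(1+H/\Lambda))$. Take $\varepsilon=\theta(\log H/H)^{1/\kappa}$ with $0<\theta\le1$. For large $H$ we have $\Lambda\gtrsim\log H$, so this volume is $O(\theta^\kappa)$. For a small fixed $\theta$, at least half of $U'$ is not served. Then (15) gives $\Delta(c_*,x(0))\gtrsim\varepsilon^2$, as required.

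*Step 4: the lower bound in $\nu$.* Let $h_1$ be $\nu$-Lipschitz, and take $\varepsilon=(\log\nu/\nu)^{1/3}$. The function $\tau(u)=\tau_1(-u)$ is $(1+\nu)$-Lipschitz. By (6),
$$
\Delta(c_\sharp,x(0))\ge\int_0^{u_0}\delta(u)\,du,\qquad \delta(u)=\Delta\big(\pi(u),x(\tau(u))\big).
$$
Consider the compact set $S=\{u\in[0,u_0]:\delta(u)\le\varepsilon^2\}$. If its measure is at most $u_0/2$, the integral is at least $u_0\varepsilon^2/2$ and we are done. Assume that its measure is larger.

Let $t_1=\max\tau(S)$. As long as possible, let $t_{j+1}$ be the largest point of $\tau(S)$ below $t_j-s_0$. By (A), this maximum exists whenever there is such a point, and $t_{j+1}<t_j-\Lambda$. We obtain finitely many times $t_1>\dots>t_N$, and the intervals $[t_j-s_0,t_j]$ cover $\tau(S)$.

By (B) and (13), the points of $S$ mapped into any one of these intervals form a set of diameter $O(\varepsilon)$. Hence $N\gtrsim1/\varepsilon$.

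The intervals $(t_j-\Lambda,t_j-s_0)$, $1\le j<N$, are disjoint. By continuity, they lie in $\tau([0,u_0])$. Their preimage under $\tau$ therefore has measure at least $(N-1)(\Lambda-s_0)/(1+\nu)$. On this preimage, $\delta\gtrsim1$ by (A). Consequently,
$$
\Delta(c_\sharp,x(0))\gtrsim\frac{\log(1/\varepsilon)}{\varepsilon\nu}\asymp\varepsilon^2 .
$$
This proves the theorem. ∎

**Remark 2.** Because the lower bounds concern linear outputs, they also hold for the convex hull of the reachable set. Both $c_*$ and $c_\sharp$ have entries of both signs, since an output with coefficients of one sign is maximized at $0$ or $\eta$. This is why componentwise bounds do not detect the two laws.

**Remark 3.** The delays in the proof of Theorem 3 have nondecreasing $\tau_1$ and $\tau_2$. The second law is therefore unchanged if one also imposes the common restriction $\dot h_1,\dot h_2\le1$.

## 4 Numerical example

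Consider the stable system used in [1, 2], with $n=3$, $m=2$ and
$$
10A=\begin{bmatrix}-25&3&0\\5&-20&1\\4&6&-30\end{bmatrix},\quad
10B=\begin{bmatrix}2&1\\5&3\\0&4\end{bmatrix},\quad
10C=\begin{bmatrix}3&4&1\\2&2&0\end{bmatrix},\quad
10D=\begin{bmatrix}6&3\\1&2\end{bmatrix}.
$$
As in [1], let $\overline\omega=(0.5,0.3,0.1)^T$ and $\overline d=(0.3,0.1)^T$. Since $a_{21}>0$ and $\eta_1>0$, Theorem 1 shows that $X$ is strictly smaller than $[0,\eta]$.

Conditions (G1)–(G4) are unchanged by rescaling $A$, $B$ or $C$. We check them with $i=1$, writing $A,B,C$ for the integer matrices above.

*(G1).* The matrix $A$ is irreducible, and $C$ has rank two. The characteristic polynomial $s^3+75s^2+1829s+14388$ of $A$ takes the values $-27,24,-66,57$ at $s=-31,-28,-18,-17$. Its roots are therefore distinct.

*(G2).* We have
$$
G_0=\begin{bmatrix}26&19\\14&8\end{bmatrix},\quad
\Gamma_1=-\begin{bmatrix}16002&10913\\8376&5822\end{bmatrix},\quad
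\Gamma_2=-\begin{bmatrix}15852&11646\\7978&5972\end{bmatrix}.
$$
Here $\det G_0=-58$, and the first rows of $\Gamma_1,\Gamma_2$ are independent. So are $\Gamma_1Ce_1=-(69832,36772)^T$ and $\Gamma_2Ce_1=-(70848,35878)^T$.

*(G3).* The columns of $B$ have cross product $b=(20,-8,1)^T$. The cross product of the columns of $e^{As}B$ is a positive multiple of $e^{-A^Ts}b$. Thus (G3) is equivalent to controllability of $(A^T,b)$, and $\det[b\ \ A^Tb\ \ (A^T)^2b]=14652$.

*(G4).* For $c=e_1$, the three vectors are $(8,10,2)^T$, $-(137,172,35)^T$ and $-(142,164,50)^T$. The first two span $E=\{(1,-1,1)^T\}^\perp$, and the third is not in $E$. This verifies both parts.

Theorem 4 applies with $\kappa=1$ and gives
$$
g(H,\infty)\asymp\Big(\frac{\log H}{H}\Big)^2,\qquad g(\infty,\nu)\asymp\Big(\frac{\log\nu}{\nu}\Big)^{2/3}.
$$
In particular, the reachable set of this system never equals $Z$ when either the size or the rate of the delays has a finite bound.

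## 5 Conclusion

The ultimate bound and the smallest invariant set of a stable positive CDDE are independent of the delays, but the reachable set need not be. For generic systems with $n\ge3$, $m\ge2$ and $\overline\omega\ne0$, we have found the exact order at which the reachable set fills the invariant set. The exponent depends on the dimensions when the size of the delays is restricted, and it equals $2/3$ when their rate is restricted. When both are restricted, the larger of the two lower bounds still holds. We have not determined the exact order in that joint regime, or for all nongeneric systems.
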